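\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title[Partial and approximate orthogonality in CSK families]{Characterization of quadratic Cauchy-Stieltjes Kernel families by partial or approximate orthogonality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $(P_n)$ be the polynomials associated to a Cauchy-Stieltjes Kernel family whose generating measure is standardized, with infinite support and finite moments of all orders. We prove that the variance function is quadratic as soon as a single $P_k$, $k\geq2$, is orthogonal to all the others, or infinitely many $P_n$ are orthogonal to their predecessors. When the support is also compact, we prove a dichotomy: either the $P_n$ are orthogonal, or for some $\varepsilon>0$ the normalized $P_n$ is exponentially close to a polynomial of degree at most $(1-\varepsilon)n$.
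\end{abstract}

\maketitle

\section{Introduction}

The natural exponential families with quadratic variance function, listed by Morris \cite{Morris}, can be recognized from their orthogonal polynomials. By a theorem of Meixner \cite{Meixner}, they are the families for which these polynomials have an exponential generating function. By a theorem of Feinsilver \cite{Feinsilver}, they are also the families for which the derivatives of the density with respect to the mean are orthogonal. Hassairi and Zarai \cite{HZ} obtained similar results for cubic variance functions with a weaker notion of orthogonality.

Cauchy-Stieltjes Kernel (CSK) families are built on the kernel $1/(1-\theta x)$. Their theory was developed by Bryc and Ismail \cite{BI}, Bryc \cite{Bryc} and Bryc and Hassairi \cite{BH}. The quadratic ones are generated by the free Meixner laws, for which Anshelevich \cite{A03} proved the analog of Meixner's theorem. The analog of Feinsilver's theorem is due to Fakhfakh \cite{F}: for a centered, compactly supported generating measure, the variance function is quadratic if and only if the Taylor coefficients $P_n$ of the density with respect to the mean are pairwise orthogonal. Bryc, Fakhfakh and M{\l}otkowski \cite{BFM} extended this to polynomial variance functions by means of $d$-orthogonality, and showed that the relations involving $P_2$ already suffice. The reason is that the inner products of $P_2$ with the $P_n$ are essentially the Taylor coefficients of the variance function. This reason does not apply to $P_k$ with $k\ge3$.

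In this paper we show that much less than orthogonality forces a CSK family to be quadratic. The generating measure is assumed to be standardized, with infinite support and finite moments of all orders. Theorem \ref{main1} says that it suffices that \emph{any one} $P_k$, $k\geq2$, be orthogonal to the others. It also suffices that $P_n$ be orthogonal to $P_0,\dots,P_{n-1}$ for infinitely many $n$, however sparse. Theorem \ref{main2} says that, for compact support, orthogonality either holds exactly or fails at an exponential rate. In that case the family is therefore quadratic if and only if $(P_n)$ is a Schauder basis of $L^2$. Whereas the earlier proofs compare coefficients, ours use the positivity of the measure, through conformal mapping and the distribution of zeros.

Section 2 introduces the polynomials, relates them to the free Appell polynomials of an auxiliary measure, and proves two lemmas on the semicircle law. Section 3 contains the two theorems and their consequences, followed by examples on the sharpness of the hypotheses. These examples also determine the pairs $(k,d)$ for which the $d$-orthogonality relations involving $P_k$ suffice in the theorem of \cite{BFM}.

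\section{Polynomials associated to CSK families and free Appell polynomials}

We write $\C^\pm$ for the open upper and lower half-planes, $\Pi_s$ for the polynomials of degree at most $s$, and $G_\mu(z)=\int(z-x)^{-1}\mu(dx)$ for the Cauchy transform of $\mu$. If $\mu$ has all moments, $G_\mu$ also denotes the formal series $\sum_{j\geq0} z^{-j-1}\int x^j\,d\mu$. A semicircle law may have any mean and any positive variance.

\subsection{CSK families and their polynomials}
Let $\M$ be the set of probability measures on $\R$ with infinite support, finite moments of all orders, mean $0$ and variance $1$. For $\nu\in\M$, consider the formal power series
\[
M_\nu(\theta)=\sum_{j\geq0}\theta^j\int x^j\,d\nu,\qquad
k_\nu(\theta)=\frac{M_\nu(\theta)-1}{\theta M_\nu(\theta)}=\theta+\cdots,
\]
and let $\psi_\nu$ be the compositional inverse of $k_\nu$. The variance function $\V_\nu$ and the associated polynomials $P_n$ are defined by
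\begin{equation}\label{defP}
\V_\nu(m)=m\Big(\frac1{\psi_\nu(m)}-m\Big),\qquad
f_\nu(x,m)=\frac{\V_\nu(m)}{\V_\nu(m)+m(m-x)}=\sum_{n\geq0}P_n(x)m^n .
\end{equation}
Since $\V_\nu(0)=1$, the polynomial $P_n$ is monic of degree $n$. We call $\V_\nu$ \emph{quadratic} if it is a polynomial of degree at most $2$. The monic $\nu$-orthogonal polynomials are denoted by $T_n$.

When $\nu$ has compact support, these series converge near $0$. The measures $Q_m(dx)=f_\nu(x,m)\nu(dx)$ then form the CSK family generated by $\nu$, and $Q_m$ has mean $m$ and variance $\V_\nu(m)$, see \cite{Bryc}. The $P_n$ are then the polynomials of \cite{F,BFM}. Unit variance is only a normalization, obtained by a dilation.

\subsection{Reduction to free Appell polynomials}
For $\nu\in\M$ there is a probability measure $\omega$ such that
\begin{equation}\label{strip}
1/G_\nu(z)=z-G_\omega(z),
\end{equation}
see \cite[Lemma 2.4]{BFM}. Its Jacobi matrix is that of $\nu$ without the first row and column. The measures $\omega$ so obtained are exactly the probability measures with all moments and infinite support, and $\omega$ has compact support if and only if $\nu$ has. Throughout the paper we put
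\[
G=G_\omega,\qquad K(m)=\frac1{\psi_\nu(m)}=\frac1m+R(m),\qquad R(m)=m+\frac{\V_\nu(m)-1}{m}.
\]
Relation \eqref{strip} reads $G(z)=k_\nu(1/z)$. Hence $K$ is the inverse of $G$, and $R$ is the $R$-transform of $\omega$ (compare \cite[Section 2]{BFM}). In particular,
\begin{equation}\label{quad}
\V_\nu\text{ is quadratic}\iff R\text{ is affine}\iff\omega\text{ is a semicircle law}.
\end{equation}

Define monic polynomials $A_n$ of degree $n$ by
\begin{equation}\label{defA}
\frac1{K(m)-x}=\sum_{n\geq0}A_n(x)m^{n+1}.
\end{equation}
These are the free Appell polynomials of $\omega$. Anshelevich \cite{A04} showed that they are pairwise orthogonal only in the semicircular case. We denote by $\pi_n$ the monic $\omega$-orthogonal polynomials, and we put $g_{nj}=\int A_nA_j\,d\omega$. Formula \eqref{gram} below is a rearrangement of one in the proof of \cite[Theorem 3.2]{F}.

\begin{proposition}\label{iso}
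Let $\nu\in\M$. For $n,j\geq0$ we have $\int P_{n+1}\,d\nu=0$ and $\int P_{n+1}P_{j+1}\,d\nu=g_{nj}$, and
\begin{equation}\label{gram}
\sum_{n,j\geq0}g_{nj}m^nt^j=\Big(1-mt\,\frac{R(m)-R(t)}{m-t}\Big)^{-1}.
\end{equation}
The linear map $P_{n+1}\mapsto A_n$ is an isometry which sends $T_{n+1}$ to $\pi_n$. For integers $\ell\geq1$,
\begin{equation}\label{dist}
\dist_{L^2(\nu)}(P_{n+1},\Pi_\ell)=\dist_{L^2(\omega)}(A_n,\Pi_{\ell-1}).
\end{equation}
\end{proposition}

\begin{proof}
We have $f_\nu(x,m)=(K(m)-m)/(K(m)-x)$. Also $G(K(m))=m$ and, by \eqref{strip}, $G_\nu(K(m))=1/(K(m)-m)$. Partial fractions give the identities of formal series
\begin{align*}
\int\frac{\omega(dx)}{(K(m)-x)(K(t)-x)}&=\frac{t-m}{K(m)-K(t)},\\
\int f_\nu(x,m)f_\nu(x,t)\,\nu(dx)&=1+\frac{t-m}{K(m)-K(t)}.
\end{align*}
The first right-hand side is $mt$ times the right-hand side of \eqref{gram}. Comparing coefficients proves the first sentence. The rest follows because $P_1,\dots,P_\ell$ span the orthogonal complement of the constants in $\Pi_\ell$, while $A_0,\dots,A_{\ell-1}$ span $\Pi_{\ell-1}$.
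\end{proof}

We shall use twice the identity
\begin{equation}\label{second}
B(z)\int\frac{\pi_n(x)}{z-x}\,\omega(dx)=\int\frac{B(x)\pi_n(x)}{z-x}\,\omega(dx),\qquad B\in\Pi_n,
\end{equation}
which holds because $(B(z)-B(x))/(z-x)$ has degree less than $n$ in $x$.

\subsection{Two lemmas on the semicircle law}
The first lemma deals with a single polynomial. Its proof turns $G$ into a conformal map onto a domain that does not depend on $\omega$.

\begin{lemma}\label{one}
Suppose that, for some $n\geq1$, we have $\int\pi_nA_j\,d\omega=0$ for all $j>n$. Then $\omega$ is a semicircle law.
\end{lemma}

\begin{proof}
Put $q=\pi_n$, $c=\int q^2\,d\omega>0$ and $r(z)=\int\frac{q(z)-q(x)}{z-x}\,\omega(dx)$. It is classical that $q$ has simple real zeros $x_1>\dots>x_n$, and that $r$ has degree $n-1$ and no zero in common with $q$.

\smallskip
\emph{Step 1: an algebraic equation.} The hypothesis gives $\int qA_j\,d\omega=c\,\delta_{nj}$ for all $j$. Multiply \eqref{defA} by $q(x)$, integrate, and substitute $m=G(z)$. We obtain the formal identity
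\begin{equation}\label{alg}
\int\frac{q(x)}{z-x}\,\omega(dx)=q(z)G(z)-r(z)=c\,G(z)^{n+1}.
\end{equation}
Since $r/q$ and $c/q$ vanish at infinity, the equation $G=r/q+(c/q)G^{n+1}$ has only one solution in formal power series in $1/z$. By the implicit function theorem this solution converges. So $\omega$ has compact support, and \eqref{alg} holds on $\C^+$. By \eqref{second},
\begin{equation}\label{green}
c\,q(z)G(z)^{n+1}=\int\frac{q(x)^2}{z-x}\,\omega(dx)\in\C^-,\qquad z\in\C^+.
\end{equation}

\smallskip
\emph{Step 2: boundary values.} By \eqref{alg}, $G$ is bounded on bounded subsets of $\C^+$. Its cluster set at a real point $x$ is connected and consists of roots of $cw^{n+1}-q(x)w+r(x)$, so it is a single point. Thus $G$ extends continuously to $\C^+\cup\R$.

This extension has no zero. Indeed, if $G(x)=0$ with $x$ real, then $r(x)=0$ and so $q(x)\neq0$. At $z=x+iy$ with $y\downarrow0$ we get $G=r/(q-cG^n)=O(y)$, and the left-hand side of \eqref{green} is $O(y^2)$. But the imaginary part of the right-hand side is at most $-Cy$ with $C>0$.

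We may therefore write $G=|G|e^{-i\alpha}$, where $\alpha:\C^+\cup\R\to[0,\pi]$ is continuous. Let $\arg q(z)=\sum_j\arg(z-x_j)$, each term being taken in $[0,\pi]$. The continuous function $(n+1)\alpha-\arg q$ tends to $\pi/2$ as $z=iy\to\infty$. By \eqref{green}, it stays in $(0,\pi)$ on $\C^+$. Put $x_0=+\infty$ and $x_{n+1}=-\infty$. On $(x_{j+1},x_j)$ we have $\arg q=j\pi$, and hence
\begin{equation}\label{angle}
\frac{j\pi}{n+1}\leq\alpha(x)\leq\frac{(j+1)\pi}{n+1},\qquad x_{j+1}<x<x_j,\quad 0\leq j\leq n.
\end{equation}
By continuity, $\alpha(x_l)=l\pi/(n+1)$ for $1\leq l\leq n$.

\smallskip
\emph{Step 3: a function with boundary values on a fixed curve.} Define
\[
F=\Big(\frac{q}{c\,G^n}\Big)^{1/(2n)},\qquad\text{with }\ \arg F=\frac{\arg q+n\alpha}{2n}.
\]
This function is analytic from $\C^+$ to $\C^+$ and continuous on $\C^+\cup\R$, where it vanishes exactly at $x_1,\dots,x_n$. It extends meromorphically to a neighborhood of infinity, with $F(z)=c^{-1/(2n)}z+O(1)$.

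Let $u(s)=|\sin((n+1)s)/\sin s|^{1/(2n)}$. For $0\leq j\leq n$, consider the petal
\[
L_j=\Big\{\rho\, e^{i(j\pi+ns)/(2n)}:\ \frac{j\pi}{n+1}<s<\frac{(j+1)\pi}{n+1},\ \ 0<\rho<u(s)\Big\},
\]
and let $\Gamma_j$ be the arc given by the same formula with $\rho=u(s)$. The petals are bounded domains. They lie in disjoint open sectors of $\C^+$, ordered by $j$, and the endpoints of the arcs are real. Put
\[
\Gamma=\bigcup_j\Gamma_j,\qquad\Omega=\C^+\setminus\Big(\Gamma\cup\bigcup_jL_j\Big).
\]
The set $\Omega$ is open, is stable under multiplication by real numbers larger than $1$, and contains all points of $\C^+$ of large modulus. So it is a domain. It depends only on $n$.

We claim that $F(\R)\subset\R\cup\Gamma$. Let $x\in(x_{j+1},x_j)$. If $0<\alpha(x)<\pi$, the imaginary part of \eqref{alg} gives $q\sin\alpha=c|G|^n\sin((n+1)\alpha)$ at $x$. Thus $0\ne|F(x)|=u(\alpha(x))$, and $F(x)\in\Gamma_j$ by \eqref{angle}. If $\alpha(x)=0$, then $j=0$ and $F(x)>0$. If $\alpha(x)=\pi$, then $j=n$ and $F(x)<0$. This proves the claim.

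\smallskip
\emph{Step 4: $F$ maps $\C^+$ conformally onto $\Omega$.} Let $U$ be one of the domains $\Omega,L_0,\dots,L_n$. By the claim and the behavior of $F$ at infinity, the map $F:F^{-1}(U)\to U$ is proper. Hence all points of $U$ have the same number of preimages, counted with multiplicity. For $U=\Omega$ this number is $1$, because $F$ has a simple pole at infinity and is bounded on bounded sets.

For $U=L_j$ the number is $0$. Otherwise there are $z_i\in\C^+$ such that $F(z_i)\to0$ along the bisector of the sector of $L_j$. A subsequence of $(z_i)$ tends to some $x_l$, $1\leq l\leq n$. Along it, $\alpha(z_i)\to l\pi/(n+1)$, and the limit points of $\arg q(z_i)$ lie in $[(l-1)\pi,l\pi]$. The constant $2n\arg F(z_i)$ therefore belongs to
\[
\Big[(l-1)\pi+\frac{nl\pi}{n+1},\ l\pi+\frac{nl\pi}{n+1}\Big].
\]
This interval corresponds to the gap between the sectors of $L_{l-1}$ and $L_l$, a contradiction.

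Finally, $F(\C^+)$ is open and misses the petals, so it misses $\Gamma$, which lies in their closure. Thus $F$ is a bijection from $\C^+$ onto $\Omega$.

\smallskip
\emph{Step 5: conclusion.} By \eqref{gram}, the standard semicircle law satisfies the hypothesis of the lemma. Let $q_0,G_0,F_0$ be the corresponding functions. Then $F_0^{-1}\circ F$ is an automorphism of $\C^+$ that fixes infinity, so $F(z)=F_0(az+b)$ with $a>0$ and $b\in\R$. Comparing zeros on $\R$ gives $q(z)=a^{-n}q_0(az+b)$. By the definition of $F$, the ratio $G(z)/G_0(az+b)$ is then constant, and its value at infinity is $a$. Hence $\omega$ is an affine image of the standard semicircle law.
\end{proof}

The second lemma deals with the zeros of $\pi_n$. Let $\sigma_n$ be the uniform probability measure on these zeros, and define real numbers $s_j$ by the formal identity
\begin{equation}\label{sj}
\log\big(zG(z)\big)=\sum_{j\geq1}\frac{s_j}{jz^j}.
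\end{equation}
The proof uses the Markov-Krein transform (see Kerov \cite{Kerov}) and two classical results.

\smallskip
\noindent\textbf{Hamburger-Nevanlinna theorem} \cite[Theorem 3.2.1]{Akh}. If $H:\C^+\to\C^-$ is analytic and has an asymptotic expansion $\sum_{j\geq0}\mu_jz^{-j-1}$ with real coefficients as $z=iy\to\infty$, then $H$ is the Cauchy transform of a positive measure with moments $\mu_j$.

\smallskip
\noindent\textbf{Erd\H{o}s-Tur\'an theorem} \cite[Theorems 1.11 and 1.7]{Simon}. Suppose that a finite measure is supported on a compact interval $J$, and that its absolutely continuous part has a positive density a.e.\ on $J$. Then the $n$-th root of the norm of its $n$-th monic orthogonal polynomial tends to $|J|/4$, and the distribution of the zeros tends to the arcsine law on $J$.

\smallskip
Since $\pi_n$ has the least norm among monic polynomials of degree $n$, restricting the measure to $J$ shows that
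\begin{equation}\label{ET}
\liminf_{n\to\infty}\|\pi_n\|^{1/n}\geq|J|/4
\end{equation}
whenever the density is positive a.e.\ on $J$, whatever the support may be.

\begin{lemma}\label{zeros}
Suppose that, along some sequence $n\to\infty$, we have $\int x^j\,d\sigma_n\to s_j$ for every $j\geq1$. Then $\omega$ is a semicircle law.
\end{lemma}

\begin{proof}
Along a subsequence, $\sigma_n$ converges weakly to a probability measure $\sigma$, whose moments are the $s_j$. The function
\[
H(z)=\exp\Big(-\int\log(z-x)\,\sigma(dx)\Big)
\]
maps $\C^+$ to $\C^-$. As $z=iy\to\infty$, the function $\log(zH(z))=-\int\log(1-x/z)\,\sigma(dx)$ has the asymptotic expansion \eqref{sj}. So $H$ is the Cauchy transform of a probability measure $\widetilde\omega$ with the same moments as $\omega$. In particular, $\widetilde\omega$ has the same orthogonal polynomials $\pi_n$, with the same norms.

The measure $\sigma$ is not a point mass, since $\widetilde\omega$ is not. Let $I$ be the interior of the convex hull of its support. For a.e.\ $x$, the limit $H(x+i0)$ is finite and nonzero, and its argument is $-\pi\sigma((x,\infty))$. For $x\in I$ this argument lies in $(-\pi,0)$. Hence the density $-\pi^{-1}\im H(x+i0)$ of the absolutely continuous part of $\widetilde\omega$ is positive a.e.\ on $I$.

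We show next that $I$ is bounded. The zeros of $\pi_n$ are the eigenvalues of a symmetric tridiagonal matrix with off-diagonal entries $\|\pi_j\|/\|\pi_{j-1}\|$, $1\leq j<n$. Taking the trace of its square and using the arithmetic-geometric mean inequality, we get
\[
\int x^2\,d\sigma_n\geq\frac2n\sum_{j=1}^{n-1}\frac{\|\pi_j\|^2}{\|\pi_{j-1}\|^2}\geq\frac{2(n-1)}n\,\|\pi_{n-1}\|^{2/(n-1)}.
\]
By \eqref{ET} applied to $\widetilde\omega$, every compact interval $J\subset I$ satisfies $|J|^2\leq8s_2$.

Now $H$ is analytic off $\overline I$ and real on $\R\setminus\overline I$, so $\widetilde\omega$ is supported on the compact interval $\overline I$. By the Erd\H{o}s-Tur\'an theorem, $\sigma$ is the arcsine law on $\overline I$. After an affine change of variable, $I=(-2,2)$ and
\[
\int\log(z-x)\,\sigma(dx)=\log\frac{z+\sqrt{z^2-4}}2,\qquad H(z)=\frac{z-\sqrt{z^2-4}}2 .
\]
So $\widetilde\omega$ is a semicircle law. It is determined by its moments, and therefore $\omega=\widetilde\omega$.
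\end{proof}

\section{Characterizations of the quadratic CSK families}

\subsection{Characterization by partial orthogonality}
Following \cite{BFM}, the sequence $(P_n)$ is called $d$-orthogonal if $\int P_n\,d\nu=0$ for $n\geq1$, and $\int P_kP_n\,d\nu=0$ whenever $k\geq1$ and $n\geq2+(k-1)d$. For $d=1$ this is ordinary orthogonality. We first recall what is known. The equivalence of (i) and (ii) below for $d=1$ is in \cite[Theorem 3.2]{F}, and the rest is in \cite[Theorem 1.6 and Proposition 3.2]{BFM}.

\begin{theorem}[\cite{F,BFM}]\label{known}
Let $\nu\in\M$ have compact support and let $d\geq1$. The following are equivalent:
\begin{itemize}
\item[(i)] $\V_\nu$ is a polynomial of degree at most $d+1$.
\item[(ii)] $(P_n)$ is $d$-orthogonal.
\item[(iii)] $\int P_2P_n\,d\nu=0$ for all $n\geq d+2$.
\end{itemize}
\end{theorem}

Our first main result is the following.

\begin{theorem}\label{main1}
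Let $\nu\in\M$, not necessarily with compact support. The following are equivalent:
\begin{itemize}
\item[(i)] $\V_\nu$ is quadratic.
\item[(ii)] The polynomials $P_n$ are pairwise $\nu$-orthogonal.
\item[(iii)] For some $k\geq2$, $\int P_kP_n\,d\nu=0$ for all $n\neq k$.
\item[(iv)] For some $k\geq2$, $\int T_kP_n\,d\nu=0$ for all $n>k$.
\item[(v)] For infinitely many $n$, $P_n$ is $\nu$-orthogonal to $P_0,\dots,P_{n-1}$.
\end{itemize}
When they hold, $\nu$ has compact support.
\end{theorem}

\begin{proof}
$(i)\Longrightarrow(ii)$. If $\V_\nu(m)=1+am+bm^2$, the right-hand side of \eqref{gram} is $1/(1-(1+b)mt)$. So $g_{nj}=0$ for $n\neq j$, and Proposition \ref{iso} gives (ii). Moreover, $\omega$ has compact support by \eqref{quad}, and so has $\nu$.

$(ii)\Longrightarrow(iii)$ and $(ii)\Longrightarrow(v)$ are trivial.

$(iii)\Longrightarrow(iv)$. The relations with $n<k$ say that $P_k=T_k$.

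$(iv)\Longrightarrow(i)$. By Proposition \ref{iso}, $\int\pi_{k-1}A_j\,d\omega=0$ for all $j>k-1$. Apply Lemma \ref{one} and \eqref{quad}.

$(v)\Longrightarrow(i)$. By Proposition \ref{iso}, $A_n=\pi_n$ for infinitely many $n$. By \eqref{defA} and the change of variable $m=G(z)$ in a formal residue,
\[
A_n(x)=[m^{-1}]\,\frac{m^{-n-2}}{K(m)-x}=[z^{-1}]\,\frac{-G'(z)G(z)^{-n-2}}{z-x}.
\]
Thus $A_n$ is the polynomial part of $-G'G^{-n-2}$, and
\[
A_nG^n=-G'/G^2+O(z^{-n-1})
\]
as formal series in $1/z$. If $A_n=\pi_n$, taking logarithms gives
\[
n\sum_{j\geq1}\frac{s_j-\int x^j\,d\sigma_n}{jz^j}=\log\big(-G'/G^2\big)+O(z^{-n-1}).
\]
The series $\log(-G'/G^2)$ does not depend on $n$. So, for each fixed $j$, we have $\int x^j\,d\sigma_n=s_j+O(1/n)$ along our sequence. Apply Lemma \ref{zeros} and \eqref{quad}.
\end{proof}

Condition (iv) has a statistical meaning.

\begin{corollary}
Let $\nu\in\M$ have compact support and fix $k\geq2$. There is a polynomial $p$ of degree at most $k$ such that $\int p\,dQ_m=m^k$ for all $m$ near $0$ if and only if $\V_\nu$ is quadratic.
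\end{corollary}

\begin{proof}
By \eqref{defP}, the identity means that $\int pP_n\,d\nu=\delta_{nk}$ for all $n$. The equations with $n\leq k$ say that $p=T_k/\|T_k\|^2$. The others are then condition (iv) for this $k$, which implies (i) and follows from (ii).
\end{proof}

The characterization in the Meixner way is strengthened in the same manner.

\begin{corollary}
Let $\nu\in\M$, and let $\sum_{n\geq0}S_n(x)z^n=a(z)/(1-b(z)x)$, where $a(z)=1+\cdots$ and $b(z)=z+\cdots$ are real formal power series. Suppose that $S_0$, $S_1$ and one further $S_k$ are each $\nu$-orthogonal to all the other $S_n$. Then $\V_\nu$ is quadratic and $S_n=T_n$ for all $n$.
\end{corollary}

\begin{proof}
We argue as in \cite[Theorem 3.4]{F}. The condition on $S_0$ gives $a=1/M_\nu(b)$ and $S_1(x)=x$. The condition on $S_1$ then gives $k_\nu(b(z))=z$. So $b=\psi_\nu$ and $a(z)=1-z\psi_\nu(z)$, that is, $S_n=P_n$. Theorem \ref{main1} applies.
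\end{proof}

\subsection{Characterization by approximate orthogonality}
Orthogonality means that $\dist(P_n,\Pi_{n-1})=\|P_n\|$ in $L^2(\nu)$ for every $n$. Our second main result shows that, for compact support, the only alternative is exponential collapse.

\begin{theorem}\label{main2}
Let $\nu\in\M$ have compact support. If $\V_\nu$ is not quadratic, there is $\varepsilon\in(0,1)$ such that, for all sufficiently large $n$,
\begin{equation}\label{collapse}
\dist_{L^2(\nu)}\big(P_n,\Pi_{(1-\varepsilon)n}\big)\leq e^{-\varepsilon n}\,\|P_n\|_{L^2(\nu)}.
\end{equation}
\end{theorem}

\begin{proof}
Suppose that no $\varepsilon$ works. By \eqref{dist}, there are a sequence of integers $n\to\infty$ and integers $\ell=\ell(n)\leq n$ with $\ell/n\to1$ such that
\begin{equation}\label{hyp}
\|A_n\|\leq e^{o(n)}\dist(A_n,\Pi_{\ell-1}).
\end{equation}
In this proof, norms and distances are those of $L^2(\omega)$, and limits are taken along this sequence. We shall verify the hypothesis of Lemma \ref{zeros} for the measures $\sigma_\ell$.

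Let $\omega$ be supported in $[-L,L]$. For $|z|>L$ and $x\in[-L,L]$,
\begin{equation}\label{kernel}
\re\frac z{z-x}\geq\frac{|z|}{|z|+L},\qquad\Big|\frac z{z-x}\Big|\leq\frac{|z|}{|z|-L}.
\end{equation}
In particular, $\re(zG(z))>0$ and $|1/G(z)|\leq|z|+L$.

\smallskip
\emph{Step 1: size of $A_n$ near infinity.} We use the standard contour argument for Faber polynomials. Choose $\rho\in(0,1)$ such that $K$ is meromorphic and injective on a neighborhood of the disc $|m|\leq\rho$. For large $|z|$ we have $|G(z)|<\rho$, and the residue theorem gives
\[
A_n(z)=-G'(z)G(z)^{-n-2}+\frac1{2\pi i}\oint_{|m|=\rho}\frac{m^{-n-2}}{K(m)-z}\,dm .
\]
Hence $|A_nG^n-1|\leq|G'/G^2+1|+2/(\rho|z|)$ for large $|z|$, uniformly in $n$. The right-hand side tends to $0$ at infinity. So there is $a\geq3L$ such that, for all $n$,
\begin{equation}\label{faber}
|G(z)|\leq1,\qquad\tfrac12\leq|A_n(z)G(z)^n|\leq\tfrac32\qquad\text{for }|z|\geq a.
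\end{equation}

\smallskip
\emph{Step 2: division by $\pi_\ell$.} Write $A_n=S\pi_\ell+B$ with $\deg B<\ell$. For $|w|\leq a<b$,
\[
S(w)=\frac1{2\pi i}\oint_{|z|=b}\frac{A_n(z)}{\pi_\ell(z)}\,\frac{dz}{z-w},
\qquad\text{so}\qquad
|S(w)|\leq\frac{3b}{2(b-a)}\,\frac{(b+L)^n}{(b-L)^\ell}.
\]
Since $\ell/n\to1$ and $b$ can be taken arbitrarily large, $\max_{|w|\leq a}|S(w)|\leq e^{o(n)}$. It follows that
\[
\dist(A_n,\Pi_{\ell-1})\leq\|S\pi_\ell\|\leq e^{o(n)}\|\pi_\ell\|.
\]
With \eqref{hyp}, this gives $\|B\|\leq\|A_n\|+\|S\pi_\ell\|\leq e^{o(n)}\|\pi_\ell\|$.

Apply \eqref{second}, with index $\ell$, to $B$ and to $\pi_\ell$. By \eqref{kernel} and the Cauchy-Schwarz inequality, for $|z|=a$,
\[
\Big|\frac{B(z)}{\pi_\ell(z)}\Big|
=\frac{\big|\int B(x)\pi_\ell(x)\frac z{z-x}\,\omega(dx)\big|}{\big|\int\pi_\ell(x)^2\frac z{z-x}\,\omega(dx)\big|}
\leq\frac{a+L}{a-L}\,\frac{\|B\|}{\|\pi_\ell\|}\leq e^{o(n)}.
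\]
Thus $|A_n/\pi_\ell|\leq e^{o(n)}$ uniformly on $|z|=a$. By \eqref{faber}, also $|G^\ell\pi_\ell|^{-1}\leq e^{o(n)}$ there.

\smallskip
\emph{Step 3: the zeros of $\pi_\ell$.} The function
\[
h_\ell(z)=-\log\big(zG(z)\big)-\int\log\Big(1-\frac xz\Big)\sigma_\ell(dx)=\sum_{j\geq1}\frac{\int x^j\,d\sigma_\ell-s_j}{jz^j}
\]
is analytic for $|z|>L$ and vanishes at infinity. By Step 2, $\re h_\ell=-\ell^{-1}\log|G^\ell\pi_\ell|\leq o(1)$ on $|z|=a$. Carath\'eodory's coefficient inequality gives
\[
\Big|\int x^j\,d\sigma_\ell-s_j\Big|\leq2ja^j\max_{|z|=a}\re h_\ell\longrightarrow0
\]
for every $j$. By Lemma \ref{zeros} and \eqref{quad}, $\V_\nu$ is quadratic, a contradiction.
\end{proof}

\begin{corollary}\label{approx}
Let $\nu\in\M$ have compact support, and put $e_n=P_n/\|P_n\|$ in $L^2(\nu)$. Each of the following conditions holds if and only if $\V_\nu$ is quadratic:
\begin{itemize}
\item[(a)] $\limsup_n\big(\|T_n\|/\|P_n\|\big)^{1/n}=1$.
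\item[(b)] $(P_n)$ is a Schauder basis of $L^2(\nu)$.
\item[(c)] There are integers $n_i\to\infty$ and $\ell_i$ with $\ell_i/n_i\to1$ such that $P_{n_i}$ is orthogonal to $\Pi_{\ell_i}$.
\item[(d)] $\liminf_N N^{-1}\sum_{0\leq i<j<N}\langle e_i,e_j\rangle^2=0$.
\end{itemize}
\end{corollary}

\begin{proof}
If $\V_\nu$ is quadratic, $(P_n)=(T_n)$ is an orthogonal basis of $L^2(\nu)$, and all four conditions hold. Otherwise \eqref{collapse} holds. This excludes (c), and also (a) because $\|T_n\|=\dist(P_n,\Pi_{n-1})$. The partial sum projections of a Schauder basis are uniformly bounded, so (b) would give $\inf_n\|T_n\|/\|P_n\|>0$ and hence (a).

For (d), let $E$ be the orthogonal projection on $\Pi_{(1-\varepsilon)N}$, and let $X=\sum_{n<N}\langle\cdot,e_n\rangle e_n$. By \eqref{collapse}, $\operatorname{tr}(XE)=\sum_{n<N}\|Ee_n\|^2\geq N-C$, with $C$ independent of $N$. For $N\geq C$, the Cauchy-Schwarz inequality for the trace gives
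\[
(N-C)^2\leq\operatorname{tr}(E)\operatorname{tr}(X^2)\leq\big((1-\varepsilon)N+1\big)\Big(N+2\sum_{i<j<N}\langle e_i,e_j\rangle^2\Big).
\]
The lower limit in (d) is therefore at least $\varepsilon/(2-2\varepsilon)$.
\end{proof}

\subsection{Sharpness of the characterizations}
Most of our examples are perturbations of the semicircle law. Let $\mathcal B$ be the Banach space of real series $\varphi(m)=\sum_{i\geq2}\varphi_im^i$ with $\|\varphi\|=\sum_i2^i|\varphi_i|<\infty$. The next lemma is a form of the perturbation theorem of Bercovici and Voiculescu \cite{BV}. We include a short proof.

\begin{lemma}\label{exist}
If $\varphi\in\mathcal B$ and $\|\varphi\|\leq1/2$, there is a compactly supported $\nu\in\M$ with $\V_\nu(m)=1+m\varphi(m)$, that is, with $R(m)=m+\varphi(m)$.
\end{lemma}

\begin{proof}
Let $K(m)=1/m+m+\varphi(m)$ and $D=\{m\in\C^-:|m|<3/2\}$. For $|m|\leq3/2$ we have $|\varphi'(m)|\leq1/2$, and so $|\im\varphi(m)|\leq|\im m|/2$. On the circular part of $\partial D$ this gives $\im K=\frac59\im m+\im\varphi\leq0$. On the real axis $K$ is real. Hence, for $z\in\C^+$, the analytic function $m(K(m)-z)$ has no zero on $\partial D$, and its number of zeros in $D$ does not depend on $z$.

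For large $|z|$, Rouch\'e's theorem gives exactly one zero in $|m|\leq3/2$. It equals $1/z+O(z^{-2})$, so it lies in $D$ when $z=iy$ with $y$ large. There is thus a unique zero $G(z)\in D$ for every $z\in\C^+$. The function $G:\C^+\to\C^-$ is analytic and bounded, and it is the inverse of $K$ near infinity. So it is the Cauchy transform of a compactly supported probability measure $\omega$ without atoms. Define $\nu$ by \eqref{strip}.
\end{proof}

\begin{proposition}\label{sharp1}
\begin{itemize}
\item[(a)] For any $N>k\geq2$, there is a compactly supported $\nu\in\M$ such that $\V_\nu$ is not quadratic and $\int T_kP_n\,d\nu=0$ for all $n>k$ other than $N$.
\item[(b)] For any $k\geq3$, there is a compactly supported $\nu\in\M$ such that $\V_\nu$ is not a polynomial and $\int P_kP_n\,d\nu=0$ for all $n<k$ and all $n\geq2k$.
\end{itemize}
\end{proposition}

\begin{proof}
Take $R(m)=m+\varphi(m)$ with $\varphi\in\mathcal B$ small, and put $p=k-1$ and $\varphi_1=0$. By \eqref{gram}, each series $\sum_jg_{nj}t^j$ is a polynomial in $t$ and in the shifted series $\sum_{i\geq0}\varphi_{i+s}t^i$, $1\leq s\leq n$. It is therefore a smooth function of $\varphi$, with values in the Banach algebra of series $\sum c_jt^j$ normed by $\sum2^j|c_j|$. At $\varphi=0$ we have $g_{nj}=\delta_{nj}$, and the derivative of $g_{pj}$ at this point is
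\begin{equation}\label{lin}
\varphi\longmapsto[m^pt^j]\,\frac{mt}{(1-mt)^2}\,\frac{\varphi(m)-\varphi(t)}{m-t}=\sum_{l=1}^{\min(p,j)}l\,\varphi_{p+j+1-2l}.
\end{equation}
For $j>p$, put $i=j-p+1\geq2$. Then \eqref{lin} equals
\[
(\Lambda\varphi)_i=p\,\varphi_i+\sum_{s=1}^{p-1}(p-s)\varphi_{i+2s}.
\]
The shift by $2s$ has norm at most $4^{-s}$, so $\|\Lambda/p-\mathrm{Id}\|\leq1/3$. Hence, for every $i_0\geq2$, $\Lambda$ is invertible on the space of tails $(\varphi_i)_{i\geq i_0}$.

(a) We have $\pi_p=A_p-\sum_{n<p}c_n(\varphi)A_n$, where the $c_n$ are smooth near $0$ and vanish at $0$. The tails $(g_{nj})_{j>p}$, $n\leq p$, also vanish at $0$. So the map $\varphi\mapsto(\int\pi_pA_j\,d\omega)_{j>p}$ vanishes at $0$ and has derivative $\Lambda$ there. By the inverse function theorem, for small $\eta\neq0$ it takes the value $(\eta\,\delta_{j,N-1})_{j>p}$ at some small $\varphi$. The measure given by Lemma \ref{exist} satisfies the required relations. Its variance function is not quadratic, since $\int T_kP_N\,d\nu=\eta$.

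(b) Here $p\geq2$. Consider the map
\[
\varphi\longmapsto\big((g_{pj})_{1\leq j<p},\ \varphi_{p+1},\ (g_{pj})_{j>2p}\big).
\]
Its derivative at $0$ is invertible. Indeed, the third component of the derivative is $\Lambda$ acting on $(\varphi_i)_{i\geq p+2}$, and the second is $\varphi_{p+1}$. For $1\leq j<p$, the term of lowest index in \eqref{lin} is $j\varphi_{p-j+1}$, so the first component determines $\varphi_p,\dots,\varphi_2$ successively.

Choose a small $\varphi$ whose image is $(0,\eta,0)$ with $\eta\neq0$. Since $g_{p0}=0$ by \eqref{gram}, Proposition \ref{iso} gives the required relations. Suppose that $\varphi$ were a polynomial, of degree $d$. Then $d\geq p+1\geq3$, and \eqref{gram} gives $g_{p,pd}=\varphi_d^{\,p}\neq0$. This is impossible because $pd>2p$.
\end{proof}

Part (a) shows that none of the relations in Theorem \ref{main1}(iv) can be omitted. Part (b) settles the role of a single polynomial in Theorem \ref{known}.

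\begin{corollary}
Let $k\geq2$ and $d\geq1$. The $d$-orthogonality relations that involve $P_k$ force $\V_\nu$ to be a polynomial of degree at most $d+1$, for every compactly supported $\nu\in\M$, if and only if $k=2$ or $d=1$.
\end{corollary}

\begin{proof}
The case $k=2$ is Theorem \ref{known}, and the case $d=1$ follows from Theorem \ref{main1}. If $k\geq3$ and $d\geq2$, then $2+(k-1)d\geq2k$, and Proposition \ref{sharp1}(b) provides a counterexample.
\end{proof}

The last proposition shows that finitely many $n$ do not suffice in Theorem \ref{main1}(v). It also shows that, in Theorem \ref{main2}, the decay may be only exponential, with an arbitrarily small exponent, and that compactness cannot be dropped.

\begin{proposition}
\begin{itemize}
\item[(a)] For every $N\geq2$, there is a compactly supported $\nu\in\M$ such that $\V_\nu$ is not quadratic and $P_0,\dots,P_N$ are pairwise orthogonal.
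\item[(b)] For every $\rho\in(0,1)$, there is a compactly supported $\nu\in\M$ such that $\V_\nu$ is not quadratic and $\liminf_n(\|T_n\|/\|P_n\|)^{1/n}\geq\rho^2$.
\item[(c)] There is $\nu\in\M$, with unbounded support, such that $\V_\nu$ is not quadratic and $\|T_n\|/\|P_n\|\to1$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Take $\varphi=\eta m^{2N}$ in Lemma \ref{exist}, with $\eta>0$ small. By \eqref{gram}, $g_{nj}=\delta_{nj}$ for $n+j\leq2N$.

(b) Take $\varphi=\eta m^2$. For small $\eta>0$, the right-hand side of \eqref{gram} is analytic for $|m|,|t|\leq\rho$, so $\|P_{n+1}\|^2=g_{nn}=O(\rho^{-2n})$. For small $\eta$ and all $x\in[-2\rho,2\rho]$, the equation $K(m)=x$ has a simple root in $D$ close to $(x-i\sqrt{4-x^2})/2$. By the uniqueness in the proof of Lemma \ref{exist}, this root is $G(x+i0)$. So $\omega$ has a positive density on $[-2\rho,2\rho]$, and \eqref{ET} gives $\liminf_n\|T_{n+1}\|^{1/n}\geq\rho$.

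(c) We define a symmetric measure by Favard's theorem, choosing its recurrence coefficients $\beta_n=\|T_n\|^2/\|T_{n-1}\|^2$ inductively, with $\beta_1=1$. Let $n\geq2$. By \eqref{defP}, $P_n$ depends only on the moments of order at most $n+1$. As $P_n-T_n$ has degree less than $n$, its norm depends only on the moments of order at most $2n-1$, hence only on $\beta_1,\dots,\beta_{n-1}$. Choose $\beta_n\geq n$ so large that $\|P_n-T_n\|\leq2^{-n}\|T_n\|$. Then $\|T_n\|/\|P_n\|\to1$. The support is unbounded because $(\beta_n)$ is, so $\V_\nu$ is not quadratic by Theorem \ref{main1}.
\end{proof}

Finally, some assumption on the size of the support is needed in Theorem \ref{main1}. For $\nu=\frac12\delta_0+\frac14\delta_{\sqrt2}+\frac14\delta_{-\sqrt2}$ one finds $\V_\nu(m)=1-m^4+\cdots$, while $P_3(x)=x^3-2x$ vanishes on the support and is thus orthogonal to every polynomial.

\end{document}
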